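\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}{Question}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Hc}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Tc}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\nprop}{n^{\mathrm{prop}}}
\newcommand{\nenv}{n^{\mathrm{env}}}
\newcommand{\into}[1]{\xrightarrow{\,#1\,}}
\DeclareMathOperator{\DS}{DS}
\DeclareMathOperator{\agr}{agr}
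\DeclareMathOperator{\fit}{fit}

\title{\bfseries Larger Classes Do Not Rescue Proper Learning:\\
The Sharp Cost in the Number of Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A class that is hard to learn properly can become easy once a few functions are
added to it. Asilis, Dughmi, Sharan, Sun, Teng and Wang recently showed that this
repair is not always available: some learnable class with infinitely many labels
lies in no properly learnable class. We determine how the obstruction grows with
the number of labels.

For all $d,K\ge2$ we construct a class with at most $K$ labels and DS dimension at
most $d$ such that properly learning \emph{any} class containing it, over any label
set, takes $\Omega\big((d\log K+\log(1/\delta))/\eps\big)$ examples. Empirical risk
minimization on the original class attains this bound whenever
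$\eps\ge K^{-O(1)}$. In that range, enlargement therefore gains only a constant
factor in the worst case, although improper learners need not depend on $K$ at all.
A bound of order $d\log K$ persists for weak learning, for approximate containment,
and for bounded aggregations of proper learners. We also strengthen the theorem for
infinitely many labels. We give a closed class of pointwise finite range, DS
dimension $1$ and Littlestone dimension $2$ for which every learner with a positive
accuracy guarantee has a range that is not even weakly learnable. Neither dimension
can be lowered.
\end{abstract}

\tableofcontents

\section{Introduction}

A multiclass problem is given by a class $\Hc$ of functions from a domain $\X$ to a
label set $\Y$. A learner observes independent random points labeled by an unknown
member of $\Hc$. With probability $1-\delta$, it must return a predictor that
mislabels at most an $\eps$ fraction of future points. If any predictor may be
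returned, then $O\big((d+\log(1/\delta))/\eps\big)$ examples suffice, where $d$ is
the DS dimension of $\Hc$ \citep{Pab26}. The number of labels plays no role in this
bound. It does enter the guarantee for empirical risk minimization (ERM), which for
$K$ labels is
\begin{equation}\label{eq:erm}
 O\!\left(\frac{d\log(K/\eps)+\log(1/\delta)}{\eps}\right).
\end{equation}

Some dependence on $K$ is forced on every \emph{proper} learner, meaning one whose
output belongs to $\Hc$. On the first Cantor class of \citet{DS14}, proper learners
need $\Omega((\log K)/\eps)$ examples while improper learners need $O(1/\eps)$. That
example is fragile, since the gap disappears when one constant function is added to
the class. \citet{ADDST25} asked whether such a repair always exists. Call a class
$\F\supseteq\Hc$ an \emph{envelope} of $\Hc$. Does every learnable class have a
properly learnable envelope?

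\citet[Theorem~3.1]{ADSSTW26} proved that it does not. Their theorem is
qualitative, and their class takes infinitely many values at every point. When $K$
is finite, a learnable class is already properly learnable by \eqref{eq:erm}, so the
issue becomes one of sample complexity. Their result leaves open whether a
well-chosen envelope can recover a substantial part of the factor $\log K$.

\begin{question}\label{q:main}
Let $\Hc$ have $K$ labels and DS dimension $d$. In the worst case, how many examples
are needed to properly learn the best envelope of $\Hc$?
\end{question}

We show that the entire factor $\log K$ remains.

\subsection{Results}

Let $\nenv_\Hc(\eps,\delta)$ be the smallest proper sample complexity of any
envelope of $\Hc$. The envelope may use arbitrarily many new labels and may be
chosen in view of $\eps$ and $\delta$.

\begin{itemize}
\item \textbf{The sharp cost of an envelope.}
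For all $d,K\ge2$ there is a class with at most $K$ labels and DS dimension at most
$d$ such that
\[
 \nenv_\Hc(\eps,\delta)=\Omega\!\left(\frac{d\log K+\log(1/\delta)}{\eps}\right)
\]
for all $\eps\le1/8$ and $\delta\le1/100$ (Theorem~\ref{thm:main}). Together with
\eqref{eq:erm}, this answers Question~\ref{q:main} up to a constant factor, jointly
in all four parameters, whenever $\eps\ge K^{-O(1)}$. For smaller $\eps$ the two
bounds differ by the additive term $d\log(1/\eps)/\eps$, and we do not close that
gap.

\item \textbf{Weak learning, approximate envelopes and aggregation.}
Fix $\alpha>0$. For large $K$, a lower bound of order $d\log K$ holds even if the
proper learner only has to be correct with probability $\alpha$, and even if the
envelope only has to match each hypothesis on an $\alpha$ fraction of any given
finite set (Theorem~\ref{thm:weak}). It follows that majority votes of boundedly
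many proper learners do not avoid the factor $\log K$ either
(Remark~\ref{rem:agg}).

\item \textbf{A stronger impossibility theorem.}
\citet{ADSSTW26} show that every PAC learner for their class has a range of infinite
DS dimension. We construct a class for which any positive accuracy guarantee, at any
single sample size, forces a range that is not weakly learnable, and hence not list
learnable (Theorem~\ref{thm:infinite}). Our class has DS dimension $1$ and is closed.
Unlike theirs, it has pointwise finite range and is online learnable, with two
mistakes. Every class that is online learnable with one mistake has a properly
learnable envelope (Proposition~\ref{prop:ldim}). Finite pieces of our class give the
bound $\Omega\big(\log K/(\eps\log\log K)\big)$ for $d=1$
(Theorem~\ref{thm:dimone}).
\end{itemize}

\subsection{Techniques}

\paragraph{Merging.}
We begin from the mechanism of \citet{ADSSTW26}. Their target carries a prescribed
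label at one hidden point in each of many blocks. In a block that the sample has
missed, the learner cannot locate this point, so it must predict the prescribed
labels throughout the block. Lemma~\ref{lem:merge} turns this into an inequality that
tolerates imperfect targets. Arrange a set of labeled points in $N$ rows of $C$ cells.
Suppose that for a random choice of one cell per row, some target matches a $\varphi$
fraction of the chosen cells on average. Then a learner with accuracy $\alpha$ and
sample size $m\ll N$ has an output that matches almost an $\alpha\varphi$ fraction of
\emph{all} the cells. The loss is independent of $C$.

\paragraph{Lines in place of trees.}
The blocks of \citet{ADSSTW26} are the nodes of a tree, and every hypothesis has a
private label. Cutting that tree off at block size and depth $k$ leaves
$2^{\Theta(k^2)}$ labels, so $k$ is only of order $\sqrt{\log K}$. We place the
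blocks at points of a finite affine plane. A target occupies a line whose slope
encodes the pattern repeated along it. Two blocks determine the slope, which keeps the
class learnable. One block is independent of the slope, so an envelope must fit many
unrelated patterns on a single block. This is the two-out-of-$n$ secret sharing scheme
of \citet{Sha79}.

\paragraph{Using properness repeatedly.}
Hiding one of $k$ points in each of $k$ blocks still costs $k\log k$ bits of label.
To reach $O(k)$ bits, we use the fact that the outputs of a proper learner are
themselves targets that it must learn. We nest the line construction about $\log k$
times. At the outer level each row has only a constant number of cells. The functions
that merging produces there are the targets for the next level, where rows have more
cells, and so on. Each round multiplies the matched fraction by about $\alpha$, and
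the number of rows grows quickly enough to make the additive errors summable. At the
last level the cells of a row are different labels of one point, and no function can
match more than one of them.

\paragraph{Labels that disclose a window.}
The nested class has too many hypotheses for private labels. Instead, a label
discloses only the hidden choices that can affect the nearby points. Their number
halves at each level, so a label has $O(k)$ bits in total. Everything else is
recovered from the geometry: two points that separate at some level determine all
the data below that level. For this reason the DS dimension stays at most $2$,
however deep the nesting is.

\subsection{Related work}

\paragraph{Proper multiclass learning.}
Labels that identify the target were used by \citet{DSBS15} to separate good ERMs
from bad ones, and by \citet{DS14} to separate proper from improper learning.
\citet{AHV25} extended the separation to aggregations of proper learners. These lower
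bounds concern a fixed class. The closest result to ours is Theorem~3.1 of
\citet{ADSSTW26}, the only earlier lower bound known to us that applies to proper
learning of every envelope. Finite DS dimension characterizes learnability
\citep{BCDMY22}. The optimal improper rate is due to \citet{Pab26}, building on the
Sauer lemma of \citet{HMMS26}.

\paragraph{Disambiguation.}
\citet{AHHM22} found a learnable partial binary class with no total completion of
finite VC dimension. Examples of Littlestone dimension at most $2$ were given by
\citet{CHHH23}, and of Littlestone dimension $1$ by \citet{BKT26} and \citet{MSY26}.
Filling the undefined entries with private labels turns a partial class into a
multiclass one \citep{Pab24}. \citet{MSY26} use this device to obtain a class of
Littlestone dimension $2$ that is not privately learnable, and we use it in
Section~\ref{sec:one}. A disambiguation lower bound does not directly give a lower
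bound for envelopes, because an envelope may fill undefined entries with new labels.

\section{Preliminaries}

All domains are countable, all classes are nonempty, and $[n]=\{1,\dots,n\}$.
Learners may use an independent random seed. We work in the realizable setting. Let
$\nprop_\F(\eps,\delta)$ be the least $m$ for which some learner with outputs in $\F$
has the following guarantee: for every $f\in\F$ and every distribution $D$, given $m$
independent draws from $D$ labeled by $f$, its output has error at most $\eps$ with
probability at least $1-\delta$. Put
\[
 \nenv_\Hc(\eps,\delta):=\min_{\F\supseteq\Hc}\nprop_\F(\eps,\delta),
\]
where $\F$ has the same domain as $\Hc$ and an arbitrary label set. Our lower bounds
use only finitely supported distributions.

\subsection{Dimensions and topological conditions}

A \textbf{pseudocube} on a finite set $I$ is a finite nonempty family of functions on
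$I$ in which every member has, for every $x\in I$, a \emph{neighbor at $x$}, that is,
a member differing from it at $x$ and nowhere else. The \textbf{DS dimension}
$\DS(\Hc)$ is the supremum of $|I|$ over all $I$ for which $\Hc|_I$ contains a
pseudocube. Restricting a pseudocube to a subset of its coordinates gives a
pseudocube. The \textbf{Littlestone dimension} of $\Hc$ equals the least worst-case
number of mistakes of a deterministic online learner on sequences labeled by a member
of $\Hc$ \citep{DSBS15}, and we use this as the definition.

Following \citet{ADSSTW26}, a class has \textbf{pointwise finite range} if it takes
finitely many values at each point. It is \textbf{closed} if it contains every
function that agrees with some hypothesis on each finite set.

\subsection{Weak learning and fit}

\begin{definition}
Let $\F$ and $\G$ be classes on one domain, let $m\ge0$ be an integer, and let
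$\alpha\in(0,1]$. We write $\F\into{m,\alpha}\G$ if some learner $A$ maps every
sequence of $m$ labeled examples into $\G$ and satisfies
\[
 \E\Big[\Prob_{x\sim D}\big[A(S)(x)=f(x)\big]\Big]\ge\alpha
\]
for every $f\in\F$ and every finitely supported $D$, where $S\sim D^m$ is labeled by
$f$. We call $\F$ \textbf{weakly learnable} if this holds for some $m$, $\alpha$ and
$\G$.
\end{definition}

A PAC learnable class is weakly learnable. So is a class that is PAC learnable with
lists of bounded size, because one can predict a random entry of the list. For a map
$\iota$ into the domain of $\F$, let $\F\circ\iota=\{f\circ\iota:f\in\F\}$. Applying
$\iota$ to the training points and composing the output with $\iota$ shows that
\begin{equation}\label{eq:pullback}
 \F\into{m,\alpha}\G
 \quad\Longrightarrow\quad
 \F\circ\iota\into{m,\alpha}\G\circ\iota .
\end{equation}

Let $Z$ be a finite nonempty set of labeled points. A point may occur in $Z$ with
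several labels. Define
\[
 \agr(f,Z):=\frac{|\{(x,y)\in Z:f(x)=y\}|}{|Z|},
 \qquad
 \fit_\F(Z):=\max_{f\in\F}\agr(f,Z).
\]
The maximum exists because $\agr(\cdot,Z)$ takes finitely many values. We say that
$\F$ \textbf{$\alpha$-covers} $\Hc$ if $\fit_\F(Z)\ge\alpha$ whenever $Z$ lies in the
graph of a member of $\Hc$. Every envelope of $\Hc$ $1$-covers it.

\section{Merging and Descent}

This section proves the inequalities behind all our lower bounds. They concern sets
of labeled points. We complete these sets to total functions in
Sections~\ref{sec:finite} and~\ref{sec:one}.

\subsection{A learner merges sets that it cannot tell apart}

\begin{lemma}[Merging]\label{lem:merge}
Let a set $P$ of labeled points be the disjoint union of nonempty cells $P_{i,c}$,
for $i\in[N]$ and $c\in[C]$, all of the same finite size. For $u\in[C]^N$ put
$P_u=\bigcup_iP_{i,u_i}$. If $\F\into{m,\alpha}\G$ and $u$ is uniform, then
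\[
 \fit_\G(P)\ \ge\ \alpha\,\E_u\fit_\F(P_u)-3(m/N)^{1/3}.
\]
\end{lemma}

The part of $P_u$ on which a target is correct depends on $u$, so examples drawn from
that part may leak information about $u$. We control the leak by generating those
examples through rejection sampling and then counting subsequences, as in sample
compression arguments.

\begin{proof}
Put $\eta=(m/N)^{1/3}$. The claim is trivial for $\eta\ge1$, so assume $\eta<1$ and let
$M=\lfloor\eta^2N\rfloor$. Then $M\ge m$ and $m/(M+1)\le\eta$. Let $A$ witness
$\F\into{m,\alpha}\G$. Draw $u$, then draw $z_1,\dots,z_M$ independently and uniformly
from $P_u$, and draw a seed $\omega$ for $A$. Let $L\subseteq\G$ consist of the outputs
of $A$, with seed $\omega$, on all length-$m$ subsequences of $(z_1,\dots,z_M)$. Thus
$1\le|L|\le2^M$. We bound the expectation of
\[
 V:=\max_{g\in L}\agr(g,P_u)
\]
from both sides.

\paragraph{Lower bound.}
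Fix $u$. Choose $f\in\F$ attaining $\varphi:=\fit_\F(P_u)$, and let $R$ be the set of
pairs in $P_u$ that agree with $f$. Suppose $\varphi>0$, and let $\mathcal E$ be the
event that at least $m$ of the draws fall in $R$. Given $\mathcal E$, the first $m$
such draws are independent and uniform on $R$. They form a sample labeled by $f$, so
the corresponding member of $L$ agrees in expectation with at least an $\alpha$
fraction of $R$. Since $|R|=\varphi|P_u|$, Lemma~\ref{lem:prob}(a) gives
\[
 \E[V\mid u]\ \ge\ \alpha\varphi\,\Prob[\mathcal E\mid u]
 \ \ge\ \alpha\varphi-\varphi\,\Prob[\operatorname{Bin}(M,\varphi)<m]
 \ \ge\ \alpha\varphi-\eta .
\]
The resulting inequality also holds when $\varphi=0$. Hence
$\E V\ge\alpha\,\E_u\fit_\F(P_u)-\eta$.

\paragraph{Upper bound.}
Now condition on $z_1,\dots,z_M$ and $\omega$, which fixes $L$. Let $I\subseteq[N]$ be
the set of rows that the draws visit, so $|I|\le M$. The cells are disjoint and equally
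large, so the likelihood of the draws depends only on $(u_i)_{i\in I}$. The coordinates
$u_i$ with $i\notin I$ therefore remain independent and uniform. For each $g\in L$,
\[
 \agr(g,P_u)\ \le\ \frac MN+W_g,
 \qquad
 W_g:=\frac1N\sum_{i\notin I}\agr(g,P_{i,u_i}).
\]
The conditional mean of $W_g$ is at most $\agr(g,P)\le\fit_\G(P)$. By
Lemma~\ref{lem:prob}(b),
\[
 \E V\ \le\ \frac MN+\fit_\G(P)+\sqrt{\frac{M\ln2}{2N}}\ \le\ \fit_\G(P)+2\eta .
\]
Comparing the two bounds proves the lemma.
\end{proof}

\subsection{Nested line patterns}

A \textbf{schedule} of depth $r\ge1$ consists of positive integers
$s_1,\dots,s_{r+1}$ and $C_1,\dots,C_{r+1}$ with $s_{r+1}=1$. Put
\[
 n_1:=s_1,\qquad n_{t+1}:=C_t\,s_{t+1}\quad(1\le t\le r).
\]
Cut $[n_t]$ into consecutive intervals of length $s_t$, called the \textbf{windows} of
level $t$. Let $\pi_t(i)=\lceil i/s_t\rceil$ be the index of the window containing $i$.
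Level $1$ has one window and level $t+1$ has $C_t$ windows. The windows of level $r+1$
are singletons.

\begin{definition}[Nested line patterns]\label{def:patterns}
We define a domain $X_t$, a parameter set $\Theta_t$, and for each $\theta\in\Theta_t$
a set $Z_\theta\subseteq X_t\times[C_{r+1}]$, by downward induction on $t$. First,
\[
 X_{r+1}:=[n_{r+1}],\qquad
 \Theta_{r+1}:=[C_{r+1}]^{n_{r+1}},\qquad
 Z_u:=\{(i,u(i)):i\in[n_{r+1}]\}.
\]
For $t\le r$, let $q_t$ be the least prime exceeding both $n_t$ and $|\Theta_{t+1}|$,
and fix an injection $\kappa_t:\Theta_{t+1}\to\mathbb F_{q_t}$. We regard $[n_t]$ as a
subset of $\mathbb F_{q_t}$. Put
\[
 X_t:=[n_t]\times\mathbb F_{q_t}\times X_{t+1},
 \qquad
 \Theta_t:=\mathbb F_{q_t}\times[C_t]^{n_t}\times\Theta_{t+1}.
\]
For $\theta'\in\Theta_{t+1}$ and $c\in[C_t]$, let $Z_{\theta'}[c]$ consist of the pairs
$(x',y)\in Z_{\theta'}$ for which the first coordinate of $x'$ lies in window $c$ of
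level $t+1$. For $\theta=(a,u,\theta')\in\Theta_t$, define
\[
 Z_\theta:=\Big\{\big((i,\ a+i\,\kappa_t(\theta'),\ x'),\ y\big):
 i\in[n_t],\ (x',y)\in Z_{\theta'}[u(i)]\Big\}.
\]
\end{definition}

Thus $X_t$ has one copy of $X_{t+1}$ above each point of
$[n_t]\times\mathbb F_{q_t}$. The pattern $Z_\theta$ lives above a line whose slope
encodes $\theta'$. Above the $i$th point of this line it keeps window $u(i)$ of
$Z_{\theta'}$. By downward induction, the number of pairs in $Z_\theta$ with a given
first coordinate is positive and depends only on the level. In particular, the sets
$Z_{\theta'}[c]$ of one level all have the same size.

To obtain the factor $d$ we use $p$ disjoint copies of the construction. For
$\bth=(\theta^1,\dots,\theta^p)\in\Theta_t^p$, let
$Z_{\bth}=\{((j,x),y):j\in[p],\ (x,y)\in Z_{\theta^j}\}$. For a class $\F$ on
$[p]\times X_t$, define
\[
 \Phi_t(\F):=\E_{\bth}\,\fit_\F(Z_{\bth}),
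 \qquad\text{where $\bth$ is uniform in }\Theta_t^p .
\]

\begin{lemma}[Descent]\label{lem:descent}
Let $\F\into{m,\alpha}\G$ on the domain $[p]\times X_t$, and put
$\eta_t=\big(m/(pn_t)\big)^{1/3}$.
\begin{enumerate}
\item[(a)] If $t\le r$, there is a map $\iota:[p]\times X_{t+1}\to[p]\times X_t$ with
$\Phi_{t+1}(\G\circ\iota)\ge\alpha\,\Phi_t(\F)-3\eta_t$.
\item[(b)] If $t=r+1$, then $1/C_{r+1}\ge\alpha\,\Phi_{r+1}(\F)-3\eta_{r+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\theta^j=(a_j,u^j,\zeta^j)$ with $\zeta^j\in\Theta_{t+1}$. Fix
$(a_j)_{j\in[p]}$ and $\boldsymbol\zeta=(\zeta^j)_{j\in[p]}$, and let
$v(i)\in\mathbb F_{q_t}^p$ have coordinates $v(i)_j=a_j+i\,\kappa_t(\zeta^j)$. Let $P$
be the union of the cells
\[
 P_{(j,i),c}:=\big\{\big((j,i,v(i)_j,x'),y\big):(x',y)\in Z_{\zeta^j}[c]\big\},
 \qquad (j,i)\in[p]\times[n_t],\quad c\in[C_t].
\]
These cells are disjoint and equally large. Choosing cell $u^j(i)$ in row $(j,i)$
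gives exactly $Z_{\bth}$. Apply Lemma~\ref{lem:merge} with $N=pn_t$, and average over
$(a_j)_j$ and $\boldsymbol\zeta$. This gives
\begin{equation}\label{eq:afterMerge}
 \E\,\fit_\G(P)\ge\alpha\,\Phi_t(\F)-3\eta_t .
\end{equation}

For $i\in[n_t]$ and $v\in\mathbb F_{q_t}^p$, let $\iota_{i,v}(j,x')=(j,i,v_j,x')$. The
set $P$ is the disjoint union, over $i\in[n_t]$, of the images of
$Z_{\boldsymbol\zeta}$ under the injections $\iota_{i,v(i)}$. Therefore
\[
 \fit_\G(P)\le\frac1{n_t}\sum_{i\in[n_t]}
 \fit_{\G\circ\iota_{i,v(i)}}(Z_{\boldsymbol\zeta}).
\]
For each fixed $i$, the vector $v(i)$ is uniform and independent of
$\boldsymbol\zeta$, because the offsets $a_j$ are. Taking expectations gives
$\E\,\fit_\G(P)\le\E_{i,v}\,\Phi_{t+1}(\G\circ\iota_{i,v})$ for uniform $(i,v)$. By
\eqref{eq:afterMerge}, some $\iota_{i,v}$ has the required property.

(b) Use the singleton cells $P_{(j,i),c}=\{((j,i),c)\}$ for
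$(j,i)\in[p]\times[n_{r+1}]$ and $c\in[C_{r+1}]$. A uniform choice of one cell per row
is $Z_{\bth}$ for a uniform $\bth$. A function agrees with at most one cell in each
row, so $\fit_\G(P)\le1/C_{r+1}$. Now apply Lemma~\ref{lem:merge}.
\end{proof}

\section{Envelopes of Classes with Finitely Many Labels}\label{sec:finite}

We now complete the patterns of level $1$ to total functions, keeping both the DS
dimension and the number of labels small.

\subsection{A completion of DS dimension two}

Unwinding Definition~\ref{def:patterns}, write $x\in X_1$ and $\theta\in\Theta_1$ as
\[
 x=(i_1,v_1,\dots,i_r,v_r,i_{r+1}),
 \qquad
 \theta=(a_1,u_1,\dots,a_r,u_r,u_{r+1}).
\]
Let $\theta_t\in\Theta_t$ be the part of $\theta$ from level $t$ onward. We use three
notions.
\begin{itemize}
\item The point $x$ is \textbf{incident} to $\theta$ if it satisfies the \emph{line
equation} $v_t=a_t+i_t\,\kappa_t(\theta_{t+1})$ at every level $t\le r$.
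\item It \textbf{passes level $t$}, where $t\le r$, if $u_t(i_t)=\pi_{t+1}(i_{t+1})$.
\item The word $w_t(\theta,x)\in[C_t]^{s_t}$ lists the values of $u_t$ on the window
that contains $i_t$.
\end{itemize}
The word $w_t(\theta,x)$ contains the letter $u_t(i_t)$. Hence $x$ and
$w_t(\theta,x)$ together determine whether $x$ passes level $t$.

\begin{definition}[Transcript class]
For $\theta\in\Theta_1$, define $h_\theta$ on $X_1$ as follows. If $x$ is not incident
to $\theta$, then $h_\theta(x)=\bot$. If $x$ is incident to $\theta$, then
\[
 h_\theta(x):=
 \begin{cases}
  u_{r+1}(i_{r+1}) & \text{if $x$ passes all of the levels $1,\dots,r$},\\[2pt]
  \big(w_1(\theta,x),\dots,w_\ell(\theta,x)\big)
   & \text{if $\ell$ is the first level that $x$ does not pass}.
 \end{cases}
\]
Labels of the first kind are \textbf{public}, and those of the second kind are
\textbf{transcripts of length $\ell$}. Public labels, transcripts and $\bot$ are all
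distinct. The transcript class of the schedule is
$\Tc:=\{h_\theta:\theta\in\Theta_1\}$.
\end{definition}

The publicly labeled part of the graph of $h_\theta$ is exactly $Z_\theta$.

\begin{lemma}\label{lem:ds}
For every schedule, $\DS(\Tc)\le2$.
\end{lemma}

\begin{proof}
Give $\bot$ rank $-1$, public labels rank $0$, and transcripts of length $\ell$ rank
$\ell$. Suppose that the restriction of $\Tc$ to three distinct points contains a
pseudocube. Choose a member of the pseudocube with the largest sum of ranks, and let
$h_\theta$ realize it. Moving to a neighbor cannot increase the rank at the changed
point. Since $\bot$ is the only label of least rank, $h_\theta$ takes the value $\bot$
at none of the three points. All three are therefore incident to $\theta$.

\paragraph{Naming the points.}
Let $x$ be one of the three points at which $h_\theta$ has the largest rank. Let
$\tau$ be the first level $t$ at which the coordinates $i_t$ of the three points are
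not all equal. For a point incident to $\theta$, the coordinate $i_t$ determines $v_t$.
So $\tau\le r+1$ exists, and the three points share $(i_t,v_t)$ for all $t<\tau$. We
name the other two points $x'$ and $x''$ as follows, and mark their coordinates with
primes.
\begin{itemize}
\item If $\tau\le r$, choose $x'$ so that $i'_\tau\ne i_\tau$.
\item If $\tau=r+1$, the three points have distinct last coordinates and the same
$i_r$. As $\pi_{r+1}$ is injective, at most one of them passes level $r$. At least two
of them thus receive transcripts, and we choose $x''\ne x$ to be one of these.
\end{itemize}
Let $h_{\tilde\theta}$ realize a neighbor at $x''$. It agrees with $h_\theta$ at $x$
and $x'$. At $x''$ it has a different label, whose rank is at most that of
$h_\theta(x'')$. We show that this is impossible.

\paragraph{The point $x''$ is incident to $\tilde\theta$.}
Both $x$ and $x'$ are incident to $\tilde\theta$, since their labels are not $\bot$. At
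levels $t<\tau$, the point $x''$ satisfies the line equations of $\tilde\theta$ because
$x$ does. This settles the case $\tau=r+1$. If $\tau\le r$, the level-$\tau$ lines of
$\theta$ and $\tilde\theta$ both contain $(i_\tau,v_\tau)$ and $(i'_\tau,v'_\tau)$, so
they coincide. Since $\kappa_\tau$ is injective,
\begin{equation}\label{eq:tails}
 \tilde a_\tau=a_\tau
 \qquad\text{and}\qquad
 \tilde\theta_{\tau+1}=\theta_{\tau+1}.
\end{equation}
Hence $\theta$ and $\tilde\theta$ have the same line equations at all levels
$t\ge\tau$, and $x''$ satisfies them.

\paragraph{Case 1: $h_\theta(x'')$ is public.}
By the choice of $x''$ we have $\tau\le r$. The label $h_{\tilde\theta}(x'')$ is not
$\bot$ and has rank at most $0$, so it is public too. By \eqref{eq:tails},
$\tilde u_{r+1}=u_{r+1}$. The two labels at $x''$ are therefore equal, a contradiction.

\paragraph{Case 2: $h_\theta(x'')$ is a transcript of length $\ell$.}
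By the choice of $x$, the common label $h_\theta(x)=h_{\tilde\theta}(x)$ is a
transcript of length at least $\ell$. We claim that
\begin{equation}\label{eq:words}
 w_t(\tilde\theta,x'')=w_t(\theta,x'')\qquad\text{for all }t\le\ell .
\end{equation}
For $t>\tau$ this follows from \eqref{eq:tails}. For $t\le\min\{\tau,\ell\}$, we first
check that $i_t$ and $i''_t$ lie in the same window. This is automatic for $t=1$. For
$t\ge2$, both $x$ and $x''$ pass level $t-1$ under $\theta$, and $i_{t-1}=i''_{t-1}$,
so $\pi_t(i_t)=u_{t-1}(i_{t-1})=\pi_t(i''_t)$. It follows that
\[
 w_t(\tilde\theta,x'')=w_t(\tilde\theta,x)=w_t(\theta,x)=w_t(\theta,x''),
\]
where the middle equality is read from the common label at $x$. This proves
\eqref{eq:words}. Consequently, under $\tilde\theta$ the point $x''$ again passes the
levels before $\ell$, fails level $\ell$, and receives the same transcript. This is a
contradiction.
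\end{proof}

\subsection{Weak proper learning pays for every label bit}

\begin{theorem}\label{thm:weak}
Let $\alpha\in(0,1]$ and $B=\lceil16/\alpha^3\rceil$. For all integers $d\ge2$ and
$K\ge B^8$, there is a class $\Hc$ on a finite domain, with at most $K$ labels and
$\DS(\Hc)\le d$, that has the following property. If $\F$ $\alpha$-covers $\Hc$ and
$\F\into{m,\alpha}\F$, then
\[
 m\ \ge\ 2^{-16}\,\alpha^6\,\frac{d\log K}{\log B}.
\]
\end{theorem}

\begin{proof}
Let $p=\lfloor d/2\rfloor\ge d/3$. Let $r\ge1$ be the largest integer for which
$k:=2^r$ satisfies $B^{4k}\le K$. Then $k>\log K/(8\log B)$.

\paragraph{Construction.}
Use the schedule
\[
 s_t=2^{r+1-t},\qquad C_t=B^t,\qquad\text{so that}\qquad
 n_t=k\,(B/2)^{t-1}\qquad(1\le t\le r+1).
\]
Let $\Hc$ consist of the functions $(j,x)\mapsto h_{\theta^j}(x)$ on $[p]\times X_1$,
for $\bth\in\Theta_1^p$. Among any $2p+1$ points, three lie in one copy of $X_1$. A
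pseudocube on the $2p+1$ points would restrict to a pseudocube on these three. So
Lemma~\ref{lem:ds} gives $\DS(\Hc)\le2p\le d$.

\paragraph{Counting labels.}
There are at most $\prod_{t\le\ell}C_t^{s_t}$ transcripts of length $\ell$, and this
bound at least doubles when $\ell$ increases by one. For $\ell=r$, its logarithm to
base $B$ is
\[
 \sum_{t=1}^r t\,2^{r+1-t}=4k-2r-4\le4k-6 .
\]
There are $B^{r+1}\le B^k$ public labels. The total number of labels is thus at most
$2B^{4k-6}+B^k+1\le B^{4k}\le K$.

\paragraph{Descending through the levels.}
Let $\F_1=\F$. Each $Z_{\bth}$ with $\bth\in\Theta_1^p$ lies in the graph of a member
of $\Hc$, so $\Phi_1(\F_1)\ge\alpha$. Suppose that $t\le r$ and that
$\F_t\into{m,\alpha}\F_t$ on $[p]\times X_t$. Take $\iota$ from
Lemma~\ref{lem:descent}(a), with both classes equal to $\F_t$, and let
$\F_{t+1}=\F_t\circ\iota$. By \eqref{eq:pullback} we have
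$\F_{t+1}\into{m,\alpha}\F_{t+1}$, so the process can continue.

Write $\varphi_t=\Phi_t(\F_t)$ for $t\le r+1$, and put $\varphi_{r+2}=B^{-(r+1)}$. The
two parts of Lemma~\ref{lem:descent} give
\[
 \varphi_{t+1}\ge\alpha\varphi_t-3\eta_t\qquad(1\le t\le r+1),
\]
where $\eta_t=\eta_1(2/B)^{(t-1)/3}\le\eta_1(\alpha/2)^{t-1}$. Divide the $t$th
inequality by $\alpha^t$ and sum over $t$:
\[
 (\alpha B)^{-(r+1)}\ \ge\ \varphi_1-3\sum_{t=1}^{r+1}\frac{\eta_t}{\alpha^t}
 \ \ge\ \alpha-\frac{6\eta_1}{\alpha}.
\]
The left side is at most $\alpha^2/16\le\alpha/2$. Hence $\eta_1\ge\alpha^2/12$, and
\[
 m=\eta_1^3\,pk\ \ge\ \frac{\alpha^6}{1728}\cdot\frac d3\cdot\frac{\log K}{8\log B}
 \ \ge\ 2^{-16}\alpha^6\,\frac{d\log K}{\log B}.\qedhere
\]
\end{proof}

\begin{remark}[Aggregation]\label{rem:agg}
Suppose that a learner selects $T$ members of $\F$ and, at each point, predicts the
value of one of them. Majority votes have this form. If its expected accuracy is at
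least $\beta$, then returning one of the $T$ functions at random has expected accuracy
at least $\beta/T$. Fix $T$ and take $\alpha=1/(2T)$ in Theorem~\ref{thm:weak}. For
every envelope $\F$ of the resulting class, such a learner needs $\Omega_T(d\log K)$
examples to learn $\F$ to expected error $1/2$.
\end{remark}

\subsection{The sample complexity of the best envelope}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for all integers
$d,K\ge2$.
\begin{enumerate}
\item[(i)] Some class $\Hc$ on a finite domain, with at most $K$ labels and
$\DS(\Hc)\le d$, satisfies
\[
 \nenv_\Hc(\eps,\delta)\ \ge\ c\,\frac{d\log K+\log(1/\delta)}{\eps}
 \qquad\text{for all }\eps\in(0,\tfrac18],\ \delta\in(0,\tfrac1{100}].
\]
\item[(ii)] In the same range of $\eps$ and $\delta$, every class $\Hc$ with at most
$K$ labels and $\DS(\Hc)\le d$ satisfies
\[
 \nenv_\Hc(\eps,\delta)\ \le\ \nprop_\Hc(\eps,\delta)\ \le\
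 C\,\frac{d\log(K/\eps)+\log(1/\delta)}{\eps}.
\]
\end{enumerate}
For each fixed $b>0$, the two bounds agree up to a constant factor when
$\eps\ge K^{-b}$.
\end{theorem}

\begin{proof}
Part (ii) is the known guarantee \eqref{eq:erm} for ERM. Its derivation is recalled in
Appendix~\ref{app:erm}. We prove (i).

\paragraph{Few labels.}
If $K<2^{80}$, take $\Hc=\{0,1\}^{[d]}$. A proper learner for an envelope yields a
binary learner for $\Hc$, because replacing every other predicted label by $0$ cannot
increase the error. For $d\ge2$, $\eps\le1/8$ and $\delta\le1/100$, any learner for a
binary class of VC dimension $d$ needs $\Omega\big((d+\log(1/\delta))/\eps\big)$
examples \citep{BEHW89,EHKV89}. This suffices because $\log K$ is bounded.

\paragraph{Many labels.}
If $K\ge2^{80}$, let $\Hc_0$ be the class from Theorem~\ref{thm:weak} with
$\alpha=1/4$ and $B=2^{10}$. Obtain $\Hc$ by adding a point $x_*$ at which every
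hypothesis equals $\bot$. This adds no label. It does not change the DS dimension,
since a pseudocube has no constant coordinate.

Let $\F\supseteq\Hc$ be properly learnable with $m$ examples at parameters
$(\eps,\delta)$. Let $\F'$ consist of the restrictions to the old domain of those
$f\in\F$ with $f(x_*)=\bot$. Then $\F'\supseteq\Hc_0$, and Lemma~\ref{lem:anchor} gives
$\F'\into{\lfloor8\eps m\rfloor,\,1/4}\F'$. By Theorem~\ref{thm:weak},
\[
 8\eps m\ \ge\ 2^{-28}\,\frac{d\log_2K}{10}.
\]

For the confidence term, take two members of $\Hc$ that differ at a point $x$. Put mass
$2\eps$ on $x$ and the remaining mass on $x_*$. With probability
$(1-2\eps)^m\ge e^{-4\eps m}$, the sample consists only of copies of $(x_*,\bot)$. On
that sample, for one of the two targets, the learner errs at $x$ with probability at
least $1/2$. Thus $\delta\ge\frac12e^{-4\eps m}$, which gives
$m\ge\ln(1/\delta)/(8\eps)$. Averaging the two lower bounds on $m$ proves (i).
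\end{proof}

\section{Envelopes of Classes of DS Dimension One}\label{sec:one}

A single level of lines, completed with private labels, gives a class of DS dimension
$1$. For this class we can bound the range of an arbitrary learner, without assuming
that the range is learned properly.

\subsection{An online learnable class with no weakly learnable range}

\begin{definition}[Line classes]
For $k\ge2$, use the schedule $r=1$, $s_1=k$, $s_2=1$, $C_1=C_2=k$, so that
$n_1=n_2=k$. Write $X^{(k)}$ for its domain $X_1$. Give each $\theta\in\Theta_1$ a fresh
\textbf{private} label $\lambda_\theta$. Let $g_\theta(x)=y$ if $(x,y)\in Z_\theta$, and
let $g_\theta(x)=\lambda_\theta$ if there is no such $y$. Labels in $[k]$ are again
called public. Put $\Lc_k:=\{g_\theta:\theta\in\Theta_1\}$.

The class $\Lc_\infty$ has domain $\bigsqcup_{k\ge2}X^{(k)}$. It consists of the
constant function $\bot$ and the members of all the $\Lc_k$, each extended by $\bot$
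outside $X^{(k)}$. Private labels of different components are distinct.
\end{definition}

A function $g_\theta$ has exactly one publicly labeled point for each value of $i_1$.
Hence, if $x\ne x'$ both receive public labels from $g_\theta$, then $i_1\ne i'_1$ and
\begin{equation}\label{eq:slope}
 u_2=\kappa_1^{-1}\!\left(\frac{v'_1-v_1}{i'_1-i_1}\right),
 \qquad g_\theta(x)=u_2(i_2),\qquad g_\theta(x')=u_2(i'_2).
\end{equation}
In that situation the two points alone determine both labels.

\begin{lemma}\label{lem:twostep}
Let $\F\supseteq\Lc_k$ be a class on $X^{(k)}$. If $\F\into{m,\alpha}\G$ and
$\G\into{m',\alpha'}\G'$, then
\[
 \alpha\alpha'\ \le\ \frac1k+3\left(\frac mk\right)^{1/3}
 +3\left(\frac{m'}k\right)^{1/3}.
\]
\end{lemma}

\begin{proof}
Take $p=1$. We have $\Phi_1(\F)=1$, so Lemma~\ref{lem:descent}(a) supplies $\iota$ with
$\Phi_2(\G\circ\iota)\ge\alpha-3(m/k)^{1/3}$. By \eqref{eq:pullback} and
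Lemma~\ref{lem:descent}(b), $1/k\ge\alpha'\,\Phi_2(\G\circ\iota)-3(m'/k)^{1/3}$. Combine
these inequalities and use $\alpha'\le1$.
\end{proof}

\begin{theorem}\label{thm:infinite}
The class $\Lc_\infty$ is countable and closed, and has pointwise finite range, DS
dimension $1$ and Littlestone dimension $2$. If $\Lc_\infty\into{m,\alpha}\G$ for some
$m$ and some $\alpha>0$, then $\G$ is not weakly learnable. In particular, no envelope
of $\Lc_\infty$ is properly learnable, even weakly.
\end{theorem}

\begin{proof}
We start with the lower bound and then check the properties of the class.

\paragraph{No weakly learnable range.}
Suppose that $\Lc_\infty\into{m,\alpha}\G$ and $\G\into{m',\alpha'}\G'$. By
\eqref{eq:pullback}, both relations survive restriction to $X^{(k)}$. Apply
Lemma~\ref{lem:twostep} and let $k\to\infty$. This gives $\alpha\alpha'\le0$, a
contradiction. An envelope $\F$ with $\F\into{m,\alpha}\F$ would provide exactly such a
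pair of relations, with $\G=\G'=\F$.

\paragraph{Topological properties.}
Each component is finite and carries finitely many hypotheses. This gives countability
and pointwise finite range. Let $f$ agree with a hypothesis on each finite set, and
suppose that $f(x)\ne\bot$ for some $x\in X^{(k)}$. Testing the pairs $\{x,x'\}$ shows
that $f=\bot$ outside $X^{(k)}$. A hypothesis that agrees with $f$ on the finite set
$X^{(k)}$ then equals $f$. The constant function $\bot$ also belongs to the class, so
the class is closed.

\paragraph{DS dimension.}
Suppose that there is a pseudocube on two points $x,x'$. A pattern with a private label
at one point determines the hypothesis, so it has no neighbor at the other point. Thus
only public labels and $\bot$ occur. If $x$ and $x'$ lie in one component, the
available patterns are $(\bot,\bot)$ and, by \eqref{eq:slope}, at most one pair of
public labels. These are not neighbors. If $x$ and $x'$ lie in different components, a
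pattern with a public label at one point has no neighbor at the other. That leaves only
$(\bot,\bot)$, which is not a pseudocube. So $\DS(\Lc_\infty)\le1$, and equality holds
because the class has more than one member.

\paragraph{Littlestone dimension.}
Consider the online learner that predicts $\bot$ until its first mistake, say at
$x\in X^{(k)}$. A private label at $x$ identifies the target. If the label is public,
the learner from then on predicts that label at $x$ and predicts $\bot$ outside
$X^{(k)}$. At any other $x'\in X^{(k)}$, it predicts the label given by
\eqref{eq:slope} when that formula is defined, and anything otherwise. These
predictions are correct unless the true label is private, so a second mistake
identifies the target. The Littlestone dimension is therefore at most $2$. It is not
smaller, by the lower bound above and Proposition~\ref{prop:ldim} below.
\end{proof}

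By the argument of Remark~\ref{rem:agg}, Theorem~\ref{thm:infinite} also excludes
learners for $\Lc_\infty$ that aggregate $T(m)$ members of a learnable class, however
fast $T(m)$ grows with the sample size.

The next proposition shows that two mistakes is the exact threshold. The default
predictor in its proof is the one that \citet{MSY26} use for private learning.

\begin{proposition}\label{prop:ldim}
If $\Hc$ has Littlestone dimension at most $1$, then there is a function $g$ with
$\nprop_{\Hc\cup\{g\}}(\eps,\delta)\le\lceil\ln(1/\delta)/\eps\rceil$.
\end{proposition}

\begin{proof}
Let $g(x)$ be the first-round prediction at $x$ of an online learner that makes at most
one mistake. An example $(x,y)$ with $y\ne g(x)$ is consistent with at most one member
of $\Hc$, since otherwise a second mistake could be forced. Output that member if the
sample contains such an example, and output $g$ if it does not. An error above $\eps$
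requires the sample to miss the set where the target differs from $g$, and that set
must have mass above $\eps$. This happens with probability at most $e^{-\eps m}$.
\end{proof}

\subsection{Finitely many labels in dimension one}

\begin{theorem}\label{thm:dimone}
There is an absolute constant $c>0$ such that, for every sufficiently large $K$, some
class $\Hc$ with at most $K$ labels and $\DS(\Hc)=1$ satisfies
\[
 \nenv_\Hc(\eps,\delta)\ \ge\ \frac{c\log K}{\eps\log\log K}
 \qquad\text{for all }\eps,\delta\in(0,\tfrac14].
\]
\end{theorem}

\begin{proof}
For $\Lc_k$ we have $|\Theta_2|=k^k$, and $q_1\le2k^k$ by Bertrand's postulate. Hence
$|\Theta_1|\le2k^{3k}$. Add a point $x_*$ at which every hypothesis equals $\bot$. The
resulting class $\Hc$ has DS dimension $1$, by the proof of
Theorem~\ref{thm:infinite}, and it uses at most $2k^{3k}+k+1\le k^{4k}$ labels. Choose
the largest $k$ with $k^{4k}\le K$. Then $k=\Theta(\log K/\log\log K)$, and we may
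assume $k\ge32$.

Let an envelope of $\Hc$ be properly learnable with $m$ examples, and put
$m'=\lfloor8\eps m\rfloor$. Lemma~\ref{lem:anchor} gives a class $\F'\supseteq\Lc_k$
with $\F'\into{m',1/4}\F'$. By Lemma~\ref{lem:twostep},
$1/16\le1/32+6(m'/k)^{1/3}$. Therefore $8\eps m\ge k/192^3$.
\end{proof}

\section{Conclusion}

In the worst case, the factor $\log K$ that separates ERM from optimal improper
learning survives every enlargement of the class. With infinitely many labels,
enlargement already fails for a class that can be learned online with two mistakes.

Two quantitative questions remain. The first is whether an envelope can always remove
the term $d\log(1/\eps)/\eps$ from \eqref{eq:erm}. This term matters only when $1/\eps$
is superpolynomial in $K$, a regime that includes binary classification as $\eps\to0$.
The second is whether the factor $\log\log K$ in Theorem~\ref{thm:dimone} reflects a
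real difference between DS dimensions $1$ and $2$.

\appendix
\section{Auxiliary Lemmas}

\subsection{Two probabilistic estimates}

\begin{lemma}\label{lem:prob}
\begin{enumerate}
\item[(a)] For integers $M,m\ge0$ and $\varphi\in[0,1]$, we have
$\varphi\,\Prob[\operatorname{Bin}(M,\varphi)<m]\le m/(M+1)$.
\item[(b)] Let $L$ be a finite nonempty set. Suppose that for each $g\in L$, the
variable $NW_g$ is a sum of at most $N$ independent $[0,1]$-valued random variables.
Then
\[
 \E\max_{g\in L}W_g\ \le\ \max_{g\in L}\E W_g+\sqrt{\frac{\ln|L|}{2N}}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $T$ count the successes in $M+1$ independent trials of bias $\varphi$. The left
side is the probability that the last trial succeeds and $T\le m$. By symmetry among
the trials, it equals $\E[T\cdot\mathbf 1\{T\le m\}]/(M+1)$, which is at most
$m/(M+1)$.

(b) Hoeffding's lemma gives $\E e^{\lambda(W_g-\E W_g)}\le e^{\lambda^2/(8N)}$ for
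$\lambda>0$. By Jensen's inequality,
$\E\max_g(W_g-\E W_g)\le\ln|L|/\lambda+\lambda/(8N)$. Take the infimum over $\lambda$.
\end{proof}

\subsection{From small error to constant accuracy}

The next lemma adapts the heavy-point argument of \citet{EHKV89}. It keeps only the
functions that have the standard label at the heavy point, so that this point carries
no information about the target.

\begin{lemma}\label{lem:anchor}
Let $\F$ be a class on $\X\sqcup\{x_*\}$ that is properly learnable with $m$ examples
at parameters $\eps,\delta\le1/4$. Suppose that
$\F':=\{f|_\X:f\in\F,\ f(x_*)=\bot\}$ is nonempty. Then
$\F'\into{\lfloor8\eps m\rfloor,\,1/4}\F'$.
\end{lemma}

\begin{proof}
Given $\lfloor8\eps m\rfloor$ examples, toss $m$ independent coins of bias $2\eps$.
Build a sample of size $m$ by using the next unused example for each head and
$(x_*,\bot)$ for each tail. Run the proper learner on it. If its output equals $\bot$
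at $x_*$, return the restriction of the output to $\X$. If it does not, or if the
examples run out, return a fixed member of $\F'$.

Let the target be $f|_\X$, where $f\in\F$ and $f(x_*)=\bot$, and let the distribution be
$D$. With an unlimited supply of examples, the constructed sample would be an
independent sample labeled by $f$ from the mixture that gives weight $2\eps$ to $D$ and
weight $1-2\eps$ to $x_*$. By Markov's inequality, the actual supply runs out with
probability at most $1/4$. So with probability at least $1/2$, the simulation completes
and its output has error at most $\eps$ under the mixture. Since $1-2\eps>\eps$, such an
output is correct at $x_*$. Its error under $D$ is at most $1/2$. The expected accuracy
is therefore at least $1/4$.
\end{proof}

\subsection{The ERM upper bound}\label{app:erm}

Two known results give Theorem~\ref{thm:main}(ii). First, a class with $K$ labels and
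DS dimension at most $d$ has at most
\[
 \sum_{i=0}^d\binom ni(K-1)^i\ \le\ \left(\frac{enK}{d}\right)^d
\]
restrictions to any $n\ge d$ points \citep{HMMS26}. Second, if a class has at most
$\Pi$ restrictions to any $2m$ points, then every ERM has realizable error at most
$12\ln(2\Pi/\delta)/m$ with probability at least $1-\delta$. This is the double sampling
lemma of \citet{DSBS15}. For $m\ge d$, the error of ERM is thus at most
\[
 \frac{12}{m}\left(d\ln\frac{2emK}{d}+\ln\frac2\delta\right).
\]
This is at most $\eps$ once $m\ge C\big(d\log(K/\eps)+\log(1/\delta)\big)/\eps$ for a
sufficiently large absolute constant $C$.

\end{document}
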